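# LATCH: Optimal Excess Regret in Online Reward Selection via Tests of Dominance

Claude

*Autonomous unpublished manuscript*

## Abstract

Online reward selection divides a training budget among candidate shaping rewards. Its analysis assumes that one candidate's learning curve dominates the others, and bounds the regret by a multiple of that candidate's regret. We ask how small the *additive* cost of selection can be under the same assumption. The critical case is the one in which all learners have regret of order $\sqrt T$ and their coefficients differ by $\Delta$ noise standard deviations. There, regret balancing loses a constant factor and existing gap-dependent bounds give no improvement. We propose LATCH, which matches the best learner's leading constant for every $\Delta>0$ without knowing $\Delta$. With probability $1-\delta$, one version has excess regret $\tilde O(\delta^{-32/\Delta^2})$ at all horizons. A second version keeps a worst-case guarantee in expectation and has expected excess regret $\tilde O(T^\rho)$, where $\rho<1/2$ is the positive root of $16\rho^2+(\Delta^2+8)\rho=8$. Both exponents are optimal under Gaussian evaluation noise. For general nondecreasing curves, we show that a learner can be safely discarded exactly when the concave majorant of its cumulative gap has infinite energy.

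## 1 Introduction

A shaping reward is judged by training a policy on it, so comparing many candidates is expensive. ORSO (Zhang et al., 2024) treats each candidate and its policy as a base learner, and allocates training with the D³RB algorithm of Pacchiano et al. (2023). Assuming that one learner dominates the rest, the authors bound the regret of each of the $K$ learners by about six times that of the best, plus a noise term.

Their first figure shows a more ambitious goal: explore for a while, then latch onto the better reward. Their guarantee does not give this. If learner $i$ has regret $d_i\sqrt n$ after $n$ steps, D³RB spends a constant fraction of the budget on a worse learner forever. We therefore ask: **when does dominance allow a selection strategy to latch, and what does latching cost?**

For square-root curves, latching may seem impossible. With unit noise and $\Delta=d_2-d_1$, two average rewards differ by $\Delta/\sqrt n$, while the standard error is $\sqrt{2/n}$. More training does not improve this ratio. However, dominance constrains every partial sum of the rewards, and hence every sum with nonnegative, nonincreasing weights. Weights proportional to $1/\sqrt s$ give a signal-to-noise ratio of about $\Delta\sqrt{(\ln n)/8}$, which diverges.

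We introduce LATCH, which allocates training according to such tests. Its evidence grows logarithmically in $n$, so the cost of selection is polynomial, with an exponent that depends on $\Delta$. We determine the optimal exponent with high probability (Theorem 4.5) and in expectation (Theorem 4.6), for any number of learners. We then characterize the nondecreasing curves on which latching is possible (Theorem 4.7). Among power laws, the square root is exactly the boundary.

## 2 Preliminaries

**Online Reward Selection.** There are $K\ge2$ learners. After its $s$-th training step, learner $i$ has a policy of task value $v_i(s)\le v^\star$, where $v^\star$ is the optimal value. We assume $B=\sup_{i,s}(v^\star-v_i(s))<\infty$. In each round a strategy selects one learner. The $s$-th selection of $i$ reveals
$$Y_i(s)=v_i(s)+\xi_i(s),$$
where the $\xi_i(s)$ are independent $N(0,1)$ variables. Any other known variance is handled by rescaling. The curves are fixed, and the strategy knows neither them nor $v^\star$ nor $B$. Training randomness that is independent of the evaluation noise can be conditioned on.

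Let $N_i(T)$ count the selections of $i$ in $T\le\infty$ rounds. The regrets of a learner and of the strategy are
$$R_i(n)=\sum_{s\le n}(v^\star-v_i(s)),\qquad \mathrm{Reg}(T)=\sum_iR_i(N_i(T)).$$

**Assumption 2.1** (Assumption 4.2 of Zhang et al., 2024). *Some learner $i_\star$ satisfies $R_{i_\star}(n)\le R_i(n)$ for all $i$ and $n$, and $R_{i_\star}(n)/n$ is nonincreasing.*

This assumption is in force unless stated otherwise. In the instance under study we write $i_\star=1$. The strategy does not know this label.

**Notation.** We write $\bar y(n)=\frac1n\sum_{s\le n}y(s)$ and $x_+=\max(x,0)$. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $z_q=\Phi^{-1}(1-q)$. Set
$$g(s)=\sqrt s-\sqrt{s-1},\qquad V_m=\sum_{s\le m}g(s)^2,\qquad \ell(m)=2\ln(2+\log_2m).$$
The symbols $\tilde O$ and $\tilde\Omega$ hide instance-dependent constants and powers of $\ln T$ or $\ln(1/\delta)$, whichever is growing.

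**Concave Majorants.** Let $\mathcal C_m=\{w\in\mathbb R^m:w(1)\ge\dots\ge w(m)\ge0\}$, and define
$$M_m(x)=\max\{\langle w,x\rangle:w\in\mathcal C_m,\ \|w\|_2\le1\}.$$
This is nondecreasing in $m$. Let $w$ be the projection of $(x(1),\dots,x(m))$ onto $\mathcal C_m$, extended by zeros. Then $\langle x-w,y\rangle\le0$ for all $y\in\mathcal C_m$, with equality at $y=w$. Hence $M_m(x)=\|w\|_2$. Taking $y$ to be the indicator of $\{1,\dots,r\}$, for $r\le m$, gives
$$\sum_{s\le r}w(s)\ge\sum_{s\le r}x(s),\quad\text{with equality if }w(r)>w(r+1).\tag{1}$$
Thus $w$ lists the slopes of the least nondecreasing concave majorant of the partial sums of $x$. We call $M_m(x)^2$ the *energy* of this majorant.

## 3 Method: Reward Selection as Testing Dominance

We measure a strategy against training the best learner alone.

**Definition 3.1** (Excess Regret). *The excess regret is $\mathrm{Exc}(T)=\mathrm{Reg}(T)-R_1(T)$. A run latches if $N_i(\infty)<\infty$ for all $i\ne1$.*

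Assumption 2.1 gives $R_i(n)\ge nR_1(T)/T$ for $n\le T$. Therefore
$$0\le\mathrm{Exc}(T)\le\sum_{i\ne1}R_i(N_i(T)).\tag{2}$$

### 3.1 LATCH

**Scoring.** For $j\ne i$, let
$$Z_{ji}(m)=\frac1{\sqrt{2V_m}}\sum_{s\le m}g(s)\big(Y_j(s)-Y_i(s)\big).$$
The following *scores against $i$* measure evidence that $i$ is not the dominating learner:
$$\tfrac m{16}\big(\bar Y_j(m)-\bar Y_i(n)\big)_+^2-\ell(m),\qquad 1\le m\le n,\tag{S1}$$
$$\tfrac12Z_{ji}(m)_+^2-\ell(m),\qquad m=1,2,4,8,\dots,\tag{S2}$$
$$\tfrac12\Big(\tfrac1{\sqrt2}M_m(Y_j-Y_i)-\sqrt{1+\ln m}\Big)_+^2-2\ln(m+1),\qquad m\ge1.\tag{S3}$$
Score (S1) compares averages, as D³RB does, and protects the worst case. Score (S2) detects square-root gaps. Score (S3) adapts to gaps of unknown shape.

Fix $\delta\in(0,1/2)$ and put $\Lambda=\ln(6K/\delta)$. Let $S_i$ be the largest score against $i$ that can be computed from the data so far, or $-\infty$ if there is none. The *weight* of learner $i$ is
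$$W_i=\max\{1,e^{S_i-\Lambda}\}.$$

**Selection.** We use the weights in two ways.

> **Algorithm 1: LATCH.** In every round:
> 1. Compute the counts $N_i$ and the weights $W_i$.
> 2. Select a learner, breaking ties by index.
>    - **LATCH-E (elimination):** select the least played learner with $W_i=1$, or any learner if there is none.
>    - **LATCH-B (balancing):** select the learner minimizing $N_iW_i$.
> 3. Train and evaluate that learner.

LATCH-B is regret balancing with $\sqrt{W_i}$ in place of the estimated regret coefficient. Neither version uses the horizon.

## 4 Theoretical Guarantees

We first define the instances of interest and the strategies against which we prove optimality.

**Definition 4.1** (Margin). *An instance has margin $\Delta>0$ if there are $c,d\ge0$ such that, for all $n$ and all $i\ne1$,*
$$R_1(n)\le d\sqrt n,\qquad R_i(n)-R_1(n)\ge\Delta\sqrt n-c.$$
*A square-root instance has $R_i(n)=d_i\sqrt n$ with $0\le d_1<d_2\le\dots\le d_K$. For it we take $\Delta=d_2-d_1$.*

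A margin imposes no parametric form. The worse curves may cross, plateau or collapse. On a square-root instance, subadditivity of the square root gives
$$\mathrm{Exc}(T)\ge\Delta\sqrt{N_2(T)}.\tag{3}$$

Lower bounds must exclude strategies that simply guess the best label.

**Definition 4.2** (Safety). *A strategy is $\delta$-safe if, on every instance satisfying Assumption 2.1 with $R_{i_\star}(T)=o(T)$, it has $\mathrm{Reg}(T)=o(T)$ with probability at least $1-\delta$. It is safe in expectation if, on every instance satisfying Assumption 2.1,*
$$\mathbb E\,\mathrm{Reg}(T)\le L_T\big(R_{i_\star}(T)+B+\sqrt T\big),\tag{4}$$
*where $L_T$ is polylogarithmic in $T$ and may depend on $K$, but not on the curves.*

Selection strategies designed to work without dominance have excess regret of order $\sqrt T$, up to logarithms.

**Proposition 4.3.** *Consider a square-root instance.*

*(a) On the event that its confidence intervals are valid, D³RB has $\mathrm{Exc}(T)=\Omega(\sqrt T)$.*

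*(b) Suppose a strategy has $\mathrm{Reg}(T)\le L_T\sqrt T$ with probability at least $1-\delta$ whenever $B\le d_K+1$ and some learner has $R_i(n)\le(d_2+1)\sqrt n$ for all $n$, whether or not Assumption 2.1 holds. Here $L_T\ge1$ is polylogarithmic. Then $\mathrm{Exc}(T)=\tilde\Omega(\sqrt T)$ with probability at least $1-\delta$.*

LATCH retains a worst-case guarantee of the kind proved for ORSO.

**Lemma 4.4.** *With probability at least $1-\delta$, LATCH-E satisfies, for all $T$,*
$$\mathrm{Reg}(T)\le KR_1(T)+8\sqrt{KT(\Lambda+\ell(T))}+KB.$$
*In particular it is $\delta$-safe. LATCH-B is safe in expectation. It also satisfies (4) with $\sqrt T$ replaced by $1/h$ whenever $R_i(n)\ge hn>0$ for all $i\ne i_\star$ and $n\ge1$.*

Both statements are proved in Appendix A. We now give the main results.

**Theorem 4.5** (High Probability).

*(a) On every instance with margin $\Delta$, with probability at least $1-\delta$, LATCH-E latches and*
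$$\sup_T\mathrm{Exc}(T)=\tilde O\big(\delta^{-32/\Delta^2}\big).$$

*(b) On a square-root instance, if a $\delta$-safe strategy has $\sup_T\mathrm{Exc}(T)\le H$ with probability at least $1-\delta$, then $H=\tilde\Omega(\delta^{-32/\Delta^2})$ as $\delta\to0$.*

Under any positive margin, an additive constant thus replaces the multiplicative loss in Lemma 4.4 of Zhang et al. (2024).

A guarantee in expectation cannot ignore a failure event of fixed probability. The cost then grows with the horizon, but it remains of lower order.

**Theorem 4.6** (Expectation). *Let*
$$\rho=\frac{\sqrt{(\Delta^2+8)^2+512}-(\Delta^2+8)}{32}\in\Big(0,\frac12\Big).$$

*(a) On every instance with margin $\Delta$, LATCH-B with any fixed $\delta$ satisfies*
$$\mathbb E\,\mathrm{Reg}(T)\le R_1(T)+O\big(T^\rho\ln^{5/2}T\big).$$

*(b) On every square-root instance, every strategy that is safe in expectation satisfies*
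$$\mathbb E\,\mathrm{Reg}(T)\ge R_1(T)+\tilde\Omega(T^\rho).$$

**Remark 1.** Part (b) holds even if the strategy knows $T$, and even if (4) is required only for nondecreasing curves. One may further restrict (4) to instances with $B\le d_K+1$ in either of two cases: when $\Delta^2\le24$, or when the strategy also satisfies the $1/h$ bound of Lemma 4.4 on those instances.

We finally turn to gaps of arbitrary shape. For $i\ne1$, define
$$I_i(n)=M_n(v_1-v_i)^2,\qquad J_i=\{1\}\cup\{j:R_j(s)<R_i(s)\text{ for some }s\},\qquad \kappa_i=\frac{|J_i|}{|J_i|+1}.$$
Here $I_i(n)$ is the energy of the majorant of $R_i-R_1$ up to step $n$, and $\kappa_i\in[1/2,1)$.

**Theorem 4.7** (General Curves).

*(a) With probability at least $1-\delta$, LATCH-E selects each $i\ne1$ at most $n_i$ times, where*
$$n_i=\inf\Big\{n:\sqrt{I_i(n)}\ge4\sqrt\Lambda+5\sqrt{1+\ln n}\Big\}.$$

*Suppose now that all curves are nondecreasing.*

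*(b) If a $\delta$-safe strategy has $N_i(\infty)\le n$ with probability at least $1-\delta$, then $I_i(n)\ge4z_\delta^2/\kappa_i$.*

*(c) The following are equivalent:*
- *$I_i(n)\to\infty$ for every $i\ne1$.*
- *For every $\delta$, some $\delta$-safe strategy latches on this instance with probability at least $1-\delta$.*

When $I_i(n)/\ln n\to\infty$, part (a) needs energy $(16+o(1))\ln(1/\delta)$. Since $z_\delta^2\sim2\ln(1/\delta)$, part (b) matches this constant when $J_i=\{1\}$, which includes $K=2$. It is always within a factor of two.

The upper bounds are proved in Appendices B and C, and the lower bounds in Appendix D.

## 5 Implementation and Examples

**Implementation.** Score (S2) needs a running weighted sum, and (S3) is an isotonic regression. A direct implementation of all three scores costs $O(Kt)$ operations in round $t$.

**The Square Root Is the Critical Rate.** Take two nondecreasing curves with $R_2(n)-R_1(n)=\Delta n^\beta$ and $0<\beta\le1$. The gap is its own majorant, so $I_2(n)=\Delta^2\sum_{s\le n}(s^\beta-(s-1)^\beta)^2$. The proofs of Theorems 4.5 and 4.7 give the following as $\delta\to0$.

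| Gap exponent | Optimal number of plays of learner 2, at confidence $1-\delta$ |
|---|---|
| $\beta>1/2$ | $(1+o(1))\Big(\dfrac{16(2\beta-1)\ln(1/\delta)}{\beta^2\Delta^2}\Big)^{1/(2\beta-1)}$ |
| $\beta=1/2$ | $\delta^{-64/\Delta^2}$, up to powers of $\ln(1/\delta)$ |
| $\beta<1/2$ | infinite |

**Evaluation Noise Changes the Rate.** The margin is measured in noise standard deviations. For $\Delta=2,4,8,16$, the exponent $\rho$ is about $0.43,\ 0.28,\ 0.11,\ 0.03$, and $\rho\sim8/\Delta^2$ for large $\Delta$. Averaging four independent evaluations per step doubles $\Delta$, and so improves the power of $T$.

## 6 Related Work

General model selection methods bound the regret by a function of the best learner's regret, with a multiplicative loss (Agarwal et al., 2017; Pacchiano et al., 2023). Afshar and Pacchiano (2025) describe the budget shares of D³RB as proportional to $1/d_i^2$. Proposition 4.3(a) is a simple form of that observation.

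Additive guarantees are known when the other learners have a worse *rate*. Arora et al. (2021) and Cutkosky et al. (2020) obtain them when those learners have linear regret. Pacchiano et al. (2020, Theorem 5.6) give a gap-dependent bound when misspecified learners have regret at least $\Delta n^\alpha$ with $\alpha>1/2$. These results do not assume dominance, and none separates two square-root curves. Proposition 4.3(b) explains why some further assumption is needed.

Cella et al. (2020) study parametric power-law curves, with the final loss as the objective. Rising bandits (Metelli et al., 2022; Fiandri et al., 2024) use concavity to extrapolate each curve. Our setting assumes neither a parametric form nor concavity.

Several of our tools are borrowed. Elimination and the argument for Lemma 4.4 follow Even-Dar et al. (2006) and regret balancing. The index $\ln N_i+\ln W_i$ has the form of IMED (Honda and Takemura, 2015). Choe and Ramdas (2021) and Arnold et al. (2024) test cumulative dominance of forecasters sequentially, using unweighted cumulative differences.

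Score (S3) is an order-restricted likelihood ratio statistic (Robertson et al., 1988). The energy of a concave majorant also governs Brownian boundary crossing (Bischoff and Hashorva, 2005). Theorem 4.7(c) is a one-sided analogue of Kakutani's (1948) dichotomy, and our lower bounds use changes of measure in the tradition of Lai and Robbins (1985). To our knowledge, the two optimal exponents and the characterization of latching are new.

## 7 Conclusion

The dominance assumption of ORSO supports a much stronger conclusion than regret balancing draws from it. Any positive gap between regret coefficients makes the cost of selection lower order, and we have determined the optimal exponent of that cost with high probability and in expectation.

### 7.1 Limitations and Future Work

Our results concern fixed curves and Gaussian evaluation noise of known variance, and we report no experiments. The hidden constants can be large when $\Delta$ is small or $c$ is large. The strategy in Theorem 4.7(c) is safe everywhere but is tailored to the instance on which it latches.

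Two cases remain open. The first is the exact constant in Theorem 4.7 when $|J_i|>1$. The second is the optimal exponent in expectation when $\Delta^2>24$, for strategies required to satisfy only (4) and only on a known bounded range.

## Appendix A. Proofs of Lemma 4.4 and Proposition 4.3

We start with a time-uniform bound. For independent standard normal variables $\eta(s)$ and $z>0$,
$$\mathbb P\Big(\exists n:\ \bar\eta(n)>2\sqrt{(z+\ell(n))/n}\Big)\le e^{-z}.\tag{5}$$
Indeed, a violation with $2^k\le n<2^{k+1}$ forces a partial sum to exceed $2\sqrt{2^k(z+\ell(2^k))}$ before time $2^{k+1}$. By the maximal Chernoff inequality, this has probability at most $e^{-z}(k+2)^{-2}$. Summing over $k\ge0$ gives (5). Note that $(z+\ell(n))/n$ decreases on the positive integers.

For an array $y=(y_j(s))$, let $X(y)=\max\{1,\sup e^{S-\Lambda}\}$, where $S$ ranges over *all* scores against learner 1 computed from $y$. Write $X=X(Y)$. Then $W_1\le X$ in every round.

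**Lemma A.1** (The dominating learner has small weight).

*(i) $X(y)$ is nonincreasing in each $y_1(s)$ and nondecreasing in each $y_j(s)$ with $j\ne1$.*

*(ii) If $\bar\lambda_1(n)$ is nondecreasing and $\bar\lambda_1(n)\ge\bar\lambda_j(n)$ for all $j,n$, then $X(y+\lambda)\le X(y)$. In particular, $X\le X(\xi)$.*

*(iii) $\mathbb P(X(\xi)>x)\le\delta/(2x)$ for $x\ge1$.*

*Proof.* Part (i) holds because the scores use only nonnegative weights.

For (ii), we have $\bar\lambda_j(m)\le\bar\lambda_1(n)$ when $m\le n$, which handles (S1). For $w\in\mathcal C_m$, summation by parts gives
$$\langle w,\lambda_j-\lambda_1\rangle=\sum_{r\le m}\big(w(r)-w(r+1)\big)\,r\,\big(\bar\lambda_j(r)-\bar\lambda_1(r)\big)\le0.$$
This handles (S2) and (S3).

For (iii), put $z=\Lambda+\ln x$. We bound the probability that some score computed from $\xi$ exceeds $z$.

*Score (S1).* Apply (5) to $-\xi_1$ and to each $\xi_j$ with $j\ne1$. Outside an event of probability $Ke^{-z}$, we have $\bar\xi_j(m)-\bar\xi_1(n)\le4\sqrt{(z+\ell(m))/m}$ for all $m\le n$. All these scores are then at most $z$.

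*Score (S2).* Each $Z_{j1}(m)$ is standard normal. The total probability is at most $(K-1)\sum_{k\ge0}e^{-z}(k+2)^{-2}\le(K-1)e^{-z}$.

*Score (S3).* The vector $\eta=(\xi_j-\xi_1)/\sqrt2$ is standard Gaussian. Its projection onto the cone of nonincreasing sequences in $\mathbb R^m$ has expected squared norm $\sum_{s\le m}1/s$ (Amelunxen et al., 2014). That cone contains $\mathcal C_m$, so $\mathbb EM_m(\eta)\le\sqrt{1+\ln m}$. Since $M_m$ is 1-Lipschitz, Gaussian concentration bounds the probability for given $j,m$ by $e^{-z}(m+1)^{-2}$. The total is at most $(K-1)e^{-z}$.

The three bounds sum to $(3K-2)e^{-z}\le\delta/(2x)$. ∎

Let $\mathcal E(z)$ be the event that $-\bar\xi_1(n)$ and all $\bar\xi_i(n)$ with $i\ne1$ are at most $2\sqrt{(z+\ell(n))/n}$, for every $n$. By (5), it fails with probability at most $Ke^{-z}$.

**Lemma A.2** (Regret of a selected learner). *Suppose $i\ne1$ is selected in a round that starts with $N_i=n\ge1$ and $N_1=n'$. Put $k=\min(n,n')$.*

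- *Under LATCH-B, $k\ge1$ and $nW_i\le n'X$.*
- *Under LATCH-E, on the event $\{X=1\}$, we have $W_i=1$ and $k=n$.*

*In both cases, on $\mathcal E(z)$ with $z\ge\Lambda$,*
$$R_i(n)\le\frac nk\Big(R_1(k)+8\sqrt{k\,(z+\ln W_i+\ell(k))}\Big).\tag{6}$$

*Proof.* The two items follow from the selection rules and $W_1\le X$. The score (S1) with $j=1$ and $m=k$ is available, so it is at most $\Lambda+\ln W_i$. Hence
$$\bar Y_1(k)-\bar Y_i(n)\le4\sqrt{(\Lambda+\ln W_i+\ell(k))/k}.$$
On $\mathcal E(z)$, removing the noise adds at most $4\sqrt{(z+\ell(k))/k}$. Since $\bar v_1(k)-\bar v_i(n)=R_i(n)/n-R_1(k)/k$, this gives (6). ∎

*Proof of Lemma 4.4.* We apply Lemma A.2 at the last selection of $i\ne1$ up to round $T$. That selection itself costs at most $B$, which also covers learners selected only once.

For LATCH-E, the event $\{X=1\}\cap\mathcal E(\Lambda)$ has probability at least $1-2\delta/3$. On it, writing $N=N_i(T)\ge1$,
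$$R_i(N)\le R_1(N)+8\sqrt{N(\Lambda+\ell(N))}+B.\tag{7}$$
Summing over $i$ and applying Cauchy–Schwarz proves the first claim.

For LATCH-B, define
$$\mathcal G=\mathcal E(\Lambda+\ln T)\cap\{X\le T\},\qquad L=\Lambda+3\ln T+\ell(T).$$
The complement of $\mathcal G$ has probability at most $1/T$, so it contributes at most $B$ to the expected regret. On $\mathcal G$ we have $W_i\le T^2$, and so
$$R_i(n)\le\frac nk\big(R_1(k)+8\sqrt{kL}\big),\qquad \frac nk\le X.\tag{8}$$
Lemma A.1 gives $\mathbb E[X\mathbf 1\{X\le T\}]\le1+\ln T$, which proves (4).

If $R_i(n)\ge hn$, then (8) implies $hk\le R_1(k)+8\sqrt{kL}$. So either $8\sqrt{kL}\le R_1(k)$, or $hk\le16\sqrt{kL}$ and hence $8\sqrt{kL}\le128L/h$. In both cases $R_i(n)\le X(2R_1(T)+128L/h)$. Taking expectations proves the last claim. ∎

*Proof of Proposition 4.3.* (a) D³RB selects the learner minimizing $\hat d_i\sqrt{\max(1,N_i)}$. The estimate $\hat d_i$ starts at $d_{\min}>0$. It doubles when the upper confidence bound on the average of $i$, plus $\hat d_i/\sqrt{N_i}$, is below some learner's lower confidence bound.

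With valid intervals and $\hat d_2\ge d_2$, the first quantity is at least $v^\star$ and the second is at most $v^\star$. Hence $\hat d_2\le\max(d_{\min},2d_2)$ throughout. Some learner is selected at least $T/K$ times. At its last selection,
$$d_{\min}\sqrt{T/K-1}\le\max(d_{\min},2d_2)\sqrt{\max(1,N_2(T))}.$$
Thus $N_2(T)=\Omega(T)$, and (3) applies.

(b) Let $n=\lfloor T/(9L_T^2)\rfloor$, with $T$ large enough that $n\ge1$. Raise the optimal value to $v^\star+1/\sqrt n$, and set $v_2(s)$ to this value for $s>n$. The new instance has $B\le d_K+1$ and $R_2(s)\le(d_2+1)\sqrt s$ for all $s$.

On $F=\{N_2(T)\le n\}$, its regret is at least $(T-n)/\sqrt n>L_T\sqrt T$. So $F$ has probability at most $\delta$ there. The event $F$ does not depend on the changed observations, so it has the same probability in the original instance. Apply (3). ∎

## Appendix B. Proofs of the High-Probability Upper Bounds

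From now on, put $a=\Delta^2/16$ and $\theta_m=\Delta\sqrt{V_m/2}$. We have $g(1)=1$ and $\frac1{4s}\le g(s)^2\le\frac1{4(s-1)}$ for $s\ge2$. Therefore
$$2a\ln m\le\theta_m^2\le2a\ln m+10a.\tag{9}$$
Under margin $\Delta$, summation by parts gives $\sum_{s\le m}g(s)(v_1(s)-v_i(s))\ge\Delta V_m-c$. So $Z_{1i}(m)$ is normal with variance one and mean at least
$$\tau_m=\theta_m-\frac c{\sqrt{2V_m}},\qquad\text{where }(\tau_m)_+^2\ge\theta_m^2-\Delta c\ge2a\ln m-\Delta c.\tag{10}$$

*Proof of Theorem 4.5(a).* Let $m$ be the least power of two with
$$2a\ln m-\Delta c>8(\Lambda+\ell(m)).$$
Then $\ln m=4\Lambda/a+O(\ln\Lambda)$, so $m=\tilde O(\delta^{-64/\Delta^2})$. By (10), with probability at least $1-e^{-\Lambda}$,
$$Z_{1i}(m)\ge\tau_m-\sqrt{2\Lambda}>\sqrt{2(\Lambda+\ell(m))}.$$
The corresponding score (S2) then exceeds $\Lambda$.

Intersect these $K-1$ events with $\{X=1\}\cap\mathcal E(\Lambda)$. The intersection has probability at least $1-\delta$. On it, suppose $i\ne1$ were selected with count $n\ge m$. Lemma A.2 would give $N_1\ge m$ and $W_i=1$, although an available score exceeds $\Lambda$. Hence $N_i(\infty)\le m$. By (2) and (7), for all $T$,
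$$\mathrm{Exc}(T)\le K\Big(\big(d+8\sqrt{\Lambda+\ell(m)}\big)\sqrt m+B\Big).\qquad∎$$

*Proof of Theorem 4.7(a).* Let $n=n_i<\infty$, and let $w$ be a unit vector attaining $M_n(v_1-v_i)$. The variable $\langle w,Y_1-Y_i\rangle/\sqrt2$ has law $N(\sqrt{I_i(n)/2},1)$. So with probability at least $1-e^{-\Lambda}$,
$$\tfrac1{\sqrt2}M_n(Y_1-Y_i)\ge\sqrt{I_i(n)/2}-\sqrt{2\Lambda}>\sqrt{2\Lambda}+3\sqrt{1+\ln n}.$$
Since $1+\ln n\ge\ln(n+1)$, the score (S3) then exceeds $\Lambda$. On $\{X=1\}$ this forces $N_i(\infty)\le n$, as above. A union bound finishes the proof. ∎

*Proof of sufficiency in Theorem 4.7(c).* For each $i\ne1$, choose $n$ with $I_i(n)>16\Lambda$ and a unit vector $w$ attaining $M_n(v_1-v_i)$. Add to LATCH-E the single score $\frac14\langle w,Y_1-Y_i\rangle_+^2$ against $i$.

Whichever learner dominates, Lemma A.1 remains valid for it, because the count $3K-2$ in the proof becomes at most $3K-1$. Lemma A.2 is unchanged, so the strategy is $\delta$-safe. On the given instance, each new score exceeds $\Lambda$ with probability at least $1-e^{-\Lambda}$. The strategy therefore latches with probability at least $1-\delta$. ∎

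## Appendix C. Proof of Theorem 4.6(a)

The equation defining $\rho$ can be written as
$$\frac{a\rho}{1+\rho}=\frac12-\rho.\tag{11}$$
Noise that weakens the evidence against learner $i$ also raises the weight of learner 1. The next lemma shows that this dependence does not affect the exponent.

**Lemma C.1.** *Under margin $\Delta$, there is a constant $C$ such that, for all $i\ne1$ and all $m$,*
$$\mathbb E\Big[X^{1-\rho}e^{-\rho Z_{1i}(m)_+^2/2}\Big]\le Cm^{\rho-1/2}.$$

*Proof.* Define two arrays, whose unlisted entries are zero:
$$u_1(s)=-u_i(s)=g(s)/\sqrt{2V_m}\quad(s\le m),\qquad b_j(1)=c\quad(j\ne1).$$
The array $u$ has unit norm. Put $\lambda=v-\theta_mu-b$. Then
$$\bar\lambda_1(n)=\bar v_1(n)-\frac{\Delta\sqrt{\min(n,m)}}{2n},$$
which is nondecreasing. For every $j\ne1$, the margin gives
$$n\big(\bar\lambda_1(n)-\bar\lambda_j(n)\big)\ge(\Delta\sqrt n-c)-\Delta\sqrt{\min(n,m)}+c\ge0.$$
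So Lemma A.1(ii) yields $X\le X(\xi+\theta_mu+b)$.

Write $\xi=\zeta u+\xi^\perp$, where $\zeta=\langle u,\xi\rangle$ is standard normal and independent of $\xi^\perp$. Define
$$f(t)=\mathbb E\big[X(\xi^\perp+tu+b)^{1-\rho}\big].$$
By Lemma A.1(i), $f$ is nonincreasing. Since $Z_{1i}(m)\ge\zeta+\tau_m$, the expectation in the lemma is at most
$$\mathbb E\Big[f(\zeta+\theta_m)\,e^{-\rho(\zeta+\tau_m)_+^2/2}\Big].\tag{12}$$

A Gaussian change of measure gives
$$C_0:=\mathbb Ef(\zeta)=\mathbb E\big[X(\xi+b)^{1-\rho}\big]=\mathbb E\Big[X(\xi)^{1-\rho}e^{\langle b,\xi\rangle-\|b\|_2^2/2}\Big].$$
This number does not depend on $m$. It is finite by Hölder's inequality, because Lemma A.1(iii) gives $X(\xi)$ finite moments of every order below one. Monotonicity of $f$ implies $f(0)\le2C_0$.

We split (12) according to the sign of $\zeta+\theta_m$. The negative part is at most
$$\int_{-\infty}^0f(t)\varphi(t-\theta_m)\,dt\le e^{-\theta_m^2/2}\int_{-\infty}^0f(t)\varphi(t)\,dt\le C_0m^{-a}.$$
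On the nonnegative part, $f\le2C_0$. Moreover, for $\tau\ge0$,
$$\mathbb Ee^{-\rho(\zeta+\tau)_+^2/2}\le\mathbb P(\zeta<-\tau)+\mathbb Ee^{-\rho(\zeta+\tau)^2/2}\le2\exp\Big(-\frac{\rho\,\tau_+^2}{2(1+\rho)}\Big),$$
and the final bound is trivial for $\tau<0$. By (10), the quantity (12) is at most $5C_0e^{\Delta c/2}m^{-a\rho/(1+\rho)}$. Now apply (11). ∎

*Proof of Theorem 4.6(a).* Fix $i\ne1$ and consider its last selection up to round $T$. Use $n,n',k,\mathcal G,L$ from Appendix A. We may assume $n\ge1$, since otherwise this learner costs at most $B$. On $\mathcal G$, (8) gives
$$R_i(n)\le(d+8\sqrt L)\,n/\sqrt k.$$
We claim that
$$n/\sqrt k\le T^\rho k^{1/2-\rho}X^{1-\rho}W_i^{-\rho}.\tag{13}$$
If $k=n$, then $n\le TX/W_i$, so
$$n/\sqrt k=k^{1/2-\rho}n^\rho\le k^{1/2-\rho}(TX/W_i)^\rho.$$
If $k=n'<n$, then $n/k\le X/W_i$, so
$$n/\sqrt k=n^\rho k^{1/2-\rho}(n/k)^{1-\rho}\le T^\rho k^{1/2-\rho}(X/W_i)^{1-\rho}.$$
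Both bounds imply (13), because $X,W_i\ge1$ and $\rho<1-\rho$.

Let $m$ be the largest power of two not exceeding $k$. The score (S2) at $m$ is available, so
$$W_i\ge\exp\big(\tfrac12Z_{1i}(m)_+^2-\ell(T)-\Lambda\big).$$
We insert this in (13), use $k<2m$, and bound the term for the random $m$ by the sum over all its possible values:
$$\frac n{\sqrt k}\le\sqrt2\,T^\rho e^{\rho(\Lambda+\ell(T))}\sum_{m\in\{1,2,4,\dots\},\ m\le T}m^{1/2-\rho}X^{1-\rho}e^{-\rho Z_{1i}(m)_+^2/2}.$$
By Lemma C.1, the sum has expectation at most $C(1+\log_2T)$. Also $e^{\rho\ell(T)}\le2+\log_2T$ and $L=O(\ln T)$. Hence
$$\mathbb E[\mathbf 1_{\mathcal G}R_i(n)]=O(T^\rho\ln^{5/2}T).$$
The last selections and the complement of $\mathcal G$ add at most $KB$ in total. Summing over $i$ in (2) completes the proof. ∎

## Appendix D. Proofs of the Lower Bounds

All three lower bounds use one construction. It perturbs the first $n$ steps so that learner $i$ dominates, and then lets that learner improve.

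**Lemma D.1** (Alternative instance). *Suppose all curves are nondecreasing. Fix $i\ne1$, $n\ge1$ and $h>0$. There is an instance $\lambda$, with nondecreasing curves and optimal value $v^\star+h$, such that:*

*(i) Assumption 2.1 holds with $i_\star=i$. Learner $i$ incurs no regret after step $n$, and every step of every other learner costs at least $h$.*

*(ii) For every strategy and every $T\le\infty$, the event $F=\{N_i(T)\le n\}$ satisfies*
$$\mathbb P_v(F)\le\Phi\Big(\Phi^{-1}\big(\mathbb P_\lambda(F)\big)+\sqrt{\kappa_iI_i(n)}\Big).$$

*Proof.* Put $x=v_1-v_i$ and $\kappa=\kappa_i$. Let $w$ be the projection of $x$ onto $\mathcal C_n$, extended by zeros. Define
$$\lambda_i(s)=\begin{cases}v_i(s)+\kappa w(s),&s\le n,\\ v^\star+h,&s>n,\end{cases}\qquad \lambda_j=v_j-(1-\kappa)w\quad(j\in J_i),$$
and leave the remaining curves unchanged.

*Monotonicity.* Since $w$ is nonnegative and nonincreasing, each $\lambda_j$ with $j\ne i$ is nondecreasing and at most $v^\star$.

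For learner $i$, take $s<n$. If $w(s)=w(s+1)$, then clearly $\lambda_i(s)\le\lambda_i(s+1)$. Otherwise (1) is an equality at $s$. Comparing with (1) at $s-1$ and $s+1$ gives $w(s)\le x(s)$ and $w(s+1)\ge x(s+1)$. Hence
$$\lambda_i(s)\le(1-\kappa)v_i(s)+\kappa v_1(s)\le(1-\kappa)v_i(s+1)+\kappa v_1(s+1)\le\lambda_i(s+1).$$
At $s=n$, either $w(n)=0$ or, by the same comparison, $w(n)\le x(n)$. In both cases $\lambda_i(n)\le v^\star$.

*Dominance.* For $j\in J_i$ and $r\le n$, dominance of learner 1 in $v$ and (1) give
$$\sum_{s\le r}\big(\lambda_i(s)-\lambda_j(s)\big)\ge\sum_{s\le r}\big(w(s)-x(s)\big)\ge0.$$
Learners outside $J_i$ were already dominated by $i$. After step $n$, learner $i$ has the largest value at every step. This proves (i).

*Change of measure.* The event $F$ does not depend on $Y_i(s)$ for $s>n$, since these values are read only after $F$ has failed. On the other observations and the strategy's own randomness, the two laws differ by a Gaussian shift of squared norm
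$$\big(\kappa^2+|J_i|(1-\kappa)^2\big)\|w\|_2^2=\kappa I_i(n).$$
The Neyman–Pearson lemma gives (ii). ∎

*Proof of Theorem 4.7(b) and necessity in (c).* Take $h=1$ and $T=\infty$. Under $\lambda$, the best learner has bounded regret, while $F$ forces linear regret. A $\delta$-safe strategy therefore has $\mathbb P_\lambda(F)\le\delta$, and so
$$\mathbb P_v(N_i(\infty)\le n)\le\Phi\Big(\sqrt{\kappa_iI_i(n)}-z_\delta\Big).\tag{14}$$
If the left side is at least $1-\delta$, then $\sqrt{\kappa_iI_i(n)}\ge2z_\delta$. This proves (b).

If $I=\sup_nI_i(n)$ is finite, let $n\to\infty$ in (14). The probability of latching is at most $\Phi(\sqrt I-z_\delta)$, which tends to zero with $\delta$. ∎

For a square-root instance and $i=2$, we have $J_2=\{1\}$, $w=\Delta g$ on $\{1,\dots,n\}$, and $\sqrt{\kappa_2I_2(n)}=\theta_n$. We also use the standard estimate
$$z_q^2=2\ln(1/q)+O(\ln\ln(1/q))\qquad(q\to0).\tag{15}$$

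*Proof of Theorem 4.5(b).* Put $n=\max\{1,\lceil H^2/\Delta^2\rceil\}$. By (3), $N_2(\infty)\le n$ with probability at least $1-\delta$. So (14) gives $\theta_n\ge2z_\delta$, and (9) gives $\ln n\ge2z_\delta^2/a-5$. By (15), $n=\tilde\Omega(\delta^{-64/\Delta^2})$. Hence $H=\tilde\Omega(\delta^{-32/\Delta^2})$. ∎

*Proof of Theorem 4.6(b) and Remark 1.* Choose $\gamma\in(0,1)$ such that
$$a\gamma=(1+\rho)^2(1-\gamma).\tag{16}$$
Apply Lemma D.1 with $i=2$, $n=\lceil T^\gamma\rceil$ and $h=\max\{1,\sqrt T/n\}$. Take $T$ large enough that $n\le T/2$.

In the alternative instance, the best learner has regret at most $hn+d_2\sqrt n$, and $B\le h+d_K$. On $F$, the strategy has regret at least $hT/2$. Safety in expectation gives
$$\tfrac12hT\,\mathbb P_\lambda(F)\le L_T\big(hn+d_2\sqrt n+h+d_K+\sqrt T\big)\le(3+2d_K)L_T\,hn.$$
Thus $\mathbb P_\lambda(F)\le q:=(6+4d_K)L_Tn/T$, where we may assume $L_T\ge1$. For large $T$ we have $q<1$, and Lemma D.1(ii) gives
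$$\mathbb P_v(N_2(T)>n)\ge1-\Phi(\theta_n-z_q).$$
By (9), (15) and (16),
$$\begin{aligned}\theta_n-z_q&=\sqrt{2a\gamma\ln T}-\sqrt{2(1-\gamma)\ln T}+O\Big(\frac{\ln\ln T}{\sqrt{\ln T}}\Big)\\&=\rho\sqrt{2(1-\gamma)\ln T}+O\Big(\frac{\ln\ln T}{\sqrt{\ln T}}\Big).\end{aligned}$$
Since $1-\Phi(x)\ge\varphi(x)/(1+x)$ for $x\ge0$, the probability above is $\tilde\Omega(T^{-\rho^2(1-\gamma)})$. By (3),
$$\mathbb E\,\mathrm{Exc}(T)=\tilde\Omega\big(T^{\gamma/2-\rho^2(1-\gamma)}\big).$$
Multiplying (11) by $\gamma$ and using (16) gives $\gamma/2=\gamma\rho+\rho(1+\rho)(1-\gamma)$. The exponent therefore equals $\rho$, which proves the theorem.

For Remark 1, the argument used (4) at a single horizon and on an instance with nondecreasing curves. By (16), $\gamma\ge1/2$ exactly when $a\le(1+\rho)^2$. Since $\rho$ decreases in $a$ and equals $\sqrt{3/2}-1$ at $a=3/2$, this is the condition $\Delta^2\le24$. In that case $h=1$, so $B\le d_K+1$. If the strategy satisfies (4) with $1/h$ in place of $\sqrt T$, we may take $h=1$ for every $\Delta$ and obtain the same bound on $\mathbb P_\lambda(F)$. ∎
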